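\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Short-Time Uncertainty Propagation on Matrix Lie Groups by Implicit Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the equations of Ye, Jayaraman, and Chirikjian for the mean and moments of a diffusion started at the identity of a matrix Lie group with a surjective exponential map.
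We regard each moment as a function of time and of a freely chosen center, and read off its partial derivatives.
The implicit function theorem then yields, for a short time, the existence, local uniqueness, and differentiability of the mean, together with all the equations.
Unimodularity is not needed.
We assume uniform integrability bounds, and a twice differentiable density wherever the logarithm is not smooth.
There, the logarithm is differentiated as a distribution, since with pointwise derivatives the equations already fail on $SO(2)$.
We show that the pointwise form is exact when the logarithm is smooth, and has error $O(t^n)$ for every $n$ under additional smoothness and decay assumptions.
\end{abstract}

\begin{IEEEkeywords}
Uncertainty propagation, matrix Lie group, group-theoretic mean, implicit function theorem
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{redicting} the mean and covariance of a noisy system is a basic task in state estimation.
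In Euclidean space the mean is an integral, which can be differentiated directly.
On a Lie group it is defined implicitly, as a center about which the logarithm of the state averages to zero, and the other moments are measured from this moving center.
This paper gives an elementary derivation of the equations that govern these quantities.

The equations are due to Ye, Jayaraman, and Chirikjian \cite[Theorem 4 and Corollary 4.1]{yjc}, who extended their work on rigid bodies \cite{jyc} to unimodular groups with a surjective exponential map.
They derive a new Fokker-Planck equation (FPE) for the density re-centered at the mean, multiply it by each monomial, and integrate by parts.
The existence and differentiability of the mean are assumed, and a separate continuity argument is used to invert the matrix in the mean equation.
Ye and Chirikjian \cite{yc} give a second derivation, which converts the stochastic differential equation to exponential coordinates, refits the mean and covariance after a small step, and passes to the limit.
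They state the result as an approximation unless the noise vanishes.

The shortest earlier argument that we know is that of Arnaudon, B\'en\'efice, and Giremus \cite[Theorem 1]{abg}.
They stop the process when it leaves a regular geodesic ball, apply It\^o's formula to its logarithm about the moving mean, and take expectations.
This gives the mean equation of the stopped process for all times.
The computation is brief, but it rests on the convexity theory of barycenters: on \cite{kendall,em} for the existence, uniqueness, and smoothness of the mean, and on \cite[Lemma 2.6]{al} for invertibility.

These derivations all follow the true mean as it moves.
We instead let the center be an independent variable.
The time derivative of a moment is then the original FPE, and its derivative with respect to the center comes from the identity $(\exp(sE)m)^{-1}=m^{-1}\exp(-sE)$.
At the initial time, the equation defining the mean has Jacobian $-\mathbb{I}$, so the implicit function theorem supplies the mean, its regularity, and its differential equation in one step.
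No FPE in a moving frame, time discretization, stopping time, or convexity theory is required.
Differentiating a center of mass implicitly is a classical idea \cite{karcher}, and Arnaudon and Li \cite{al} obtain equations of this type for compactly supported measures moved by flows.
Our contribution is to show that this idea suffices for the whole theorem of \cite{yjc}.

We obtain every equation of that theorem, for the same groups and, as there, for a short time.
Two points need care.
First, \cite{yjc} differentiates the density and discards terms at infinity without listing sufficient conditions, and we make such conditions explicit in Definition~\ref{def:adm}.
Second, the logarithm may jump, and its derivatives must then be read as distributions.
With pointwise derivatives the statement is false on $SO(2)$, so it cannot be proved in that form for all these groups.
We prove the pointwise form whenever the omitted terms vanish, and bound them for smooth densities with sufficient decay.
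Similar cut-locus terms are known in the statistics of Fr\'echet means \cite{hlw}.

Section~\ref{sec:back} fixes the notation and assumptions; Section~\ref{sec:main} proves the propagation equations; Section~\ref{sec:concl} concludes.
An approximation step and the cut-locus estimate are in the Appendix.

\section{Background}\label{sec:back}

This section collects what is needed to state the result.
Sections~\ref{sec:lie} and~\ref{sec:fpe} recall the setting of \cite{yjc}, and Section~\ref{sec:adm} specifies the meaning of the averages.
Repeated indices are summed.

\subsection{Lie group notation}\label{sec:lie}

Let $G$ be an $N$-dimensional matrix Lie group with identity $e$, left Haar measure $dg$, and a surjective exponential map.
Fix a basis $E_1,\dots,E_N$ of its Lie algebra, write $\by^\wedge=y_iE_i$, and let $\vee$ invert $\wedge$, so that $E_i^\vee=\be_i$.
The Lie derivatives are
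\begin{equation*}
E_i^r\varphi(k)\doteq\frac{d}{ds}\Big|_{s=0}\varphi(k\exp(sE_i)),\qquad
E_i^l\varphi(k)\doteq\frac{d}{ds}\Big|_{s=0}\varphi(\exp(-sE_i)k).
\end{equation*}
As in \cite{yjc}, the exponential coordinates are almost global.
That is, $\bx(k)=\log^\vee k$ is a Borel branch of the logarithm with $\bx(e)=\boldsymbol 0$, smooth outside a closed null set $C$ that does not contain $e$.
We call $C$ the \emph{cut locus}.
On $SO(3)$ it consists of the rotations by $\pi$.

The Jacobians are defined by
\begin{equation}\label{eq:jac}
(\dot kk^{-1})^\vee=J_l(\bx)\dot{\bx},\qquad (k^{-1}\dot k)^\vee=J_r(\bx)\dot{\bx}
\end{equation}
along curves $k=\exp(\bx^\wedge)$.
They are invertible at $\bx(k)$ for $k\notin C$, because the exponential map has a smooth right inverse there.

\subsection{The Fokker-Planck equation and the mean}\label{sec:fpe}

Let $H(t)$ be continuous, let $\bh(g,t)$ and its first derivatives in $g$ be continuous, and put $Q\doteq HH^T$.
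The Stratonovich equation $(dg\,g^{-1})^\vee=\bh\,dt+H\circ d\boldsymbol W$ with $g(0)=e$ has the FPE
\begin{equation*}
\frac{\partial f}{\partial t}=E_i^l(h_if)+\frac12Q_{ij}E_i^lE_j^lf,\qquad f(g,0)=\delta(g).
\end{equation*}
We read it in the usual weak sense.
Thus $f(g,t)dg$, $0\le t\le T$, is a weakly continuous family of probability measures, equal to the point mass at $e$ when $t=0$, such that
\begin{equation}\label{eq:weak}
\frac{d}{dt}\int_G\psi f\,dg=\int_G\Big(\frac12Q_{ij}E_j^lE_i^l\psi-h_iE_i^l\psi\Big)f\,dg,\qquad\psi\in C_c^\infty(G).
\end{equation}
We keep the density notation for measures that have no density.

Let the center $m$ range over a relatively compact open neighborhood $U$ of $e$.
Both $U$ and $T$ may be as small as we like.
Denote by $\rho=\rho_{m,t}$ the distribution of $k=gm^{-1}$, and define
\begin{equation}\label{eq:avg}
\av{\varphi}(m,t)\doteq\int_G\varphi(gm^{-1})f(g,t)\,dg=\int_G\varphi\rho\,dk.
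\end{equation}
A right \emph{group-theoretic mean} at time $t$ is a solution $m=\mu(t)$ of $\av{\bx}(m,t)=\boldsymbol 0$.
The moments are the averages of the monomials $x_{i_1}\cdots x_{i_n}$ at $m=\mu(t)$, and the covariance is $\Sigma=\av{\bx\bx^T}$.
Finally, put
\begin{equation*}
\bh^c(k,t)\doteq\bh(km,t),\qquad \cL\doteq\frac12Q_{ij}E_j^lE_i^l-h_i^cE_i^l .
\end{equation*}

\subsection{Averages of derivatives}\label{sec:adm}

The propagation equations contain the averages $\av{A\varphi}$, where $\varphi$ is a monomial and $A$ is one of the operators
\begin{equation}\label{eq:ops}
1,\quad E_1^r,\ \dots,\ E_N^r,\quad\cL .
\end{equation}
The \emph{pointwise average} is $\int_{G\setminus C}(A\varphi)\rho\,dk$.
The following example shows that it is not always the right quantity.

Take $G=SO(2)$, $h=0$, and $H=1$.
The mean is $e$ by symmetry, and $x$ is $W_t$ reduced to $(-\pi,\pi]$.
Since $|x|\le|W_t|$, with strict inequality when $|W_t|>\pi$, we have $\Sigma(t)<t$ for every $t>0$.
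With pointwise averages, however, the covariance equation of \cite{yjc} reads $\dot\Sigma=1$.
As a distribution on the circle, $\cL(x^2)=1-2\pi\delta_\pi$, and the correct equation is $\dot\Sigma=1-2\pi\rho(\pi,t)$.

We therefore use distributional derivatives.
Informally, our assumption is that at each point either the function or the density is smooth, and that the integrals converge uniformly.
To state it, let $[\varphi]$ be the sum of the absolute values of $\varphi$ and of all $E_i^r\varphi$, $E_i^l\varphi$, and $E_j^lE_i^l\varphi$.
Let $A^*$ be the formal adjoint of $A$.
Thus $\cL^*\rho=\frac12Q_{ij}E_i^lE_j^l\rho+E_i^l(h_i^c\rho)$, and $(E_i^r)^*$ is $-E_i^r$ plus a constant, which is zero on a unimodular group.

\begin{definition}\label{def:adm}
A Borel function is \emph{admissible} if it is a sum $\varphi=\varphi_1+\varphi_2$ such that, for $(m,t)\in U\times[0,T]$:
\begin{itemize}
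\item[(a)] $\varphi_1$ is smooth, and $\int_{G\setminus K}(1+\|\bh^c\|)[\varphi_1]\rho\,dk\to0$ uniformly in $(m,t)$ as the compact set $K$ increases to $G$;
\item[(b)] $\varphi_2$ vanishes outside a fixed open set $\Omega$ on which $\rho$ has a density of class $C^2$ in $k$, and one continuous function $w$ on $\Omega$ satisfies $\int_\Omega|\varphi_2|w\,dk<\infty$ and $|A^*\rho|\le w$ for all $(m,t)$ and all $A$ in \eqref{eq:ops}.
\end{itemize}
For such a function,
\begin{equation}\label{eq:pair}
\av{A\varphi}\doteq\int_G(A\varphi_1)\rho\,dk+\int_\Omega\varphi_2\,A^*\rho\,dk .
\end{equation}
\end{definition}

If the logarithm is smooth and the monomials satisfy (a), we take $\varphi_2=0$ and no density is needed.
If $\rho$ is smooth on $G$ and $\varphi_1$ has compact support, \eqref{eq:pair} equals $\int_G\varphi A^*\rho\,dk$, which is the integral that \cite{yjc} rewrites as $\av{A\varphi}$.
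Section~\ref{sec:cut} verifies admissibility for smooth, decaying densities.

\section{Propagating Uncertainty by Implicit Differentiation}\label{sec:main}

This section contains the proof.
It has three steps: (1) differentiate the average \eqref{eq:avg} in each of its arguments, (2) solve $\av{\bx}=\boldsymbol 0$ for the center, and (3) express the result in exponential coordinates.
We then estimate the contribution of the cut locus.

\subsection{Partial derivatives of an average}

\begin{lemma}\label{lem:partial}
If $\varphi$ is admissible, then $\av{\varphi}$ is of class $C^1$ on $U\times[0,T]$, and
\begin{equation}\label{eq:partial}
\frac{\partial\av{\varphi}}{\partial t}=\av{\cL\varphi},\qquad
\frac{d}{ds}\Big|_{s=0}\av{\varphi}(\exp(sE_i)m,t)=-\av{E_i^r\varphi}.
\end{equation}
In particular, \eqref{eq:pair} does not depend on the splitting of $\varphi$.
\end{lemma}

\begin{proof}
Let $\varphi\in C_c^\infty(G)$.
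Left and right multiplication commute, so the first identity is \eqref{eq:weak} with $\psi(g)=\varphi(gm^{-1})$.
Replacing $m$ by $\exp(sE_i)m$ replaces $k=gm^{-1}$ by $k\exp(-sE_i)$, which gives the second.
Both derivatives are continuous in $(m,t)$, since $f$ is weakly continuous and the integrands are continuous and supported in a fixed compact set.

For admissible $\varphi$, cutting off and smoothing gives $\varphi^{(n)}\in C_c^\infty(G)$ with $\av{A\varphi^{(n)}}\to\av{A\varphi}$ uniformly for each $A$ in \eqref{eq:ops}; see Appendix~\ref{app:approx}.
The functions $\av{\varphi^{(n)}}$ thus converge uniformly together with their first derivatives, and the conclusion passes to the limit.
\end{proof}

\subsection{Propagation equations for the mean and all moments}

\begin{theorem}\label{thm:main}
Suppose that $x_1,\dots,x_N$ are admissible.
There are $\tau>0$ and a neighborhood of $e$ in which $f(\cdot,t)$ has exactly one mean $\mu(t)$ for each $t\in[0,\tau]$.
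The curve $\mu$ is of class $C^1$.
With all averages taken at $(\mu(t),t)$ in the sense of \eqref{eq:pair}, the matrix $M\doteq\av{E_i^r(\bx)\be_i^T}$ is invertible on $[0,\tau]$, and
\begin{align}
(\dot\mu\mu^{-1})^\vee&=\av{E_i^r(\bx)\be_i^T}^{-1}\Big\langle\frac12Q_{ij}E_j^lE_i^l(\bx)-h_i^cE_i^l(\bx)\Big\rangle,\label{eq:mean}\\
\frac{d\av{\varphi}}{dt}&=\Big\langle\frac12Q_{ij}E_j^lE_i^l\varphi-(\dot\mu\mu^{-1})_i^\vee E_i^r\varphi-h_i^cE_i^l\varphi\Big\rangle\label{eq:moment}
\end{align}
for every admissible $\varphi$.
In particular, the first moments stay zero, and every admissible monomial $\varphi=x_{i_1}\cdots x_{i_n}$ obeys \eqref{eq:moment} on the same interval.
\end{theorem}

\begin{proof}
At $t=0$ the state is $e$, so for small $\by$,
\begin{equation*}
\av{\bx}(\exp(\by^\wedge),0)=\log^\vee\exp(-\by^\wedge)=-\by .
\end{equation*}
Hence the $C^1$ map $\av{\bx}$ vanishes at $(e,0)$, and its derivative in $m$, which is $-M$ by \eqref{eq:partial}, equals $-\mathbb I$ there.
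The implicit function theorem\footnote{To apply it at the endpoint $t=0$, extend $F=\av{\bx}$ to a $C^1$ map by setting $F(m,-t)=2F(m,0)-F(m,t)$.} gives a locally unique $C^1$ solution $\mu(t)$ of $\av{\bx}=\boldsymbol 0$ on some interval $[0,\tau]$, along which $M$ remains invertible.
Put $\bv\doteq(\dot\mu\mu^{-1})^\vee$.
By the chain rule and \eqref{eq:partial},
\begin{equation*}
\frac{d}{dt}\av{\varphi}(\mu(t),t)=\av{\cL\varphi}-v_i\av{E_i^r\varphi},
\end{equation*}
which is \eqref{eq:moment}.
For $\varphi=\bx$ this reads $\boldsymbol 0=\av{\cL\bx}-M\bv$, which is \eqref{eq:mean}.
\end{proof}

These are the equations of \cite[Theorem 4]{yjc}.
The initial condition served only to provide a mean at which $M$ is invertible.
The same proof therefore applies from any starting time and any distribution that has such a mean, with admissibility required for centers near that mean.

\subsection{Parametrized form}

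Write $\operatorname{sym}(B)\doteq B+B^T$ and
\begin{equation*}
\bb\doteq\frac12\frac{\partial J_l^{-1}}{\partial x_j}QJ_l^{-T}\be_j+J_l^{-1}\bh^c .
\end{equation*}
The formulas of \cite[Corollary 4.1]{yjc} now follow by writing one operator in coordinates.

\begin{corollary}\label{cor:jac}
Suppose that the monomials of degrees one and two are admissible.
At every $t\in[0,\tau]$ at which their averages \eqref{eq:pair} equal the pointwise averages,
\begin{equation}\label{eq:param}
\left\{
\begin{aligned}
\bv&=\av{J_r^{-1}}^{-1}\av{\bb},\\
\dot\Sigma&=\Big\langle\operatorname{sym}\big[(\bb-J_r^{-1}\bv)\bx^T\big]+J_l^{-1}QJ_l^{-T}\Big\rangle,
\end{aligned}
\right.
\end{equation}
where the brackets are integrals against $\rho$ over $G\setminus C$.
This holds on all of $[0,\tau]$ if $C$ is empty and these monomials satisfy (a).
\end{corollary}

\begin{proof}
Apply \eqref{eq:jac} to the curves $\exp(-sE_i)k$ and $k\exp(sE_i)$.
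In the coordinates $\bx$ on $G\setminus C$, this gives $E_i^l=-(J_l^{-1}\be_i)\cdot\nabla$ and $E_i^r=(J_r^{-1}\be_i)\cdot\nabla$.
Hence $M=\av{J_r^{-1}}$ and, by the product rule,
\begin{equation*}
\cL-v_iE_i^r=(\bb-J_r^{-1}\bv)\cdot\nabla+\frac12(J_l^{-1}QJ_l^{-T})_{ij}\frac{\partial^2}{\partial x_i\partial x_j}.
\end{equation*}
Now take $\varphi=\bx$ and $\varphi=\bx\bx^T$ in \eqref{eq:moment}.
\end{proof}

The equality of the two kinds of averages is what the integration by parts in \cite{yjc} presupposes.
The set $C$ is empty, for example, on simply connected nilpotent groups.
On $\mathbb R^N$ both Jacobians are $\mathbb I$, and \eqref{eq:param} becomes the familiar pair $\dot{\bar{\bx}}=\av{\bh^c}$, $\dot\Sigma=\av{\operatorname{sym}(\bh^c\bx^T)}+Q$, where $\bar{\bx}$ is the ordinary mean.

\subsection{Contribution of the cut locus}\label{sec:cut}

The next result is not used in the proofs above.
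It checks their hypothesis for smooth densities and describes what remains true of \eqref{eq:param} when the logarithm jumps.
Choose $U$ so small that the closure of $U^{-1}$ lies in the interior of a compact set $K\subset G\setminus C$, and put $\Omega=G\setminus K$.

\begin{prop}\label{prop:cut}
Let $\bh$ and $H$ be smooth, and let $\varphi$ be a monomial.
Suppose that $\rho$ is smooth in $(k,t)\in\Omega\times[0,T]$.
Suppose also that each of $\rho$, $h_i^c\rho$, and their iterated Lie and time derivatives is bounded in absolute value, uniformly in $(m,t)$, by some continuous $w$ on $\Omega$ with $\int_{\Omega\setminus C}[\varphi]w\,dk<\infty$.
Then $\varphi$ is admissible, and its averages \eqref{eq:pair} differ from the pointwise averages by $O(t^n)$ for every $n$, uniformly in $m$.
If the assumptions hold for all monomials of degrees one and two, both equations in \eqref{eq:param} hold with error $O(t^n)$ as $t\to0$.
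\end{prop}

\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

On $SO(3)$ the function $[\varphi]$ is bounded, because $\|\bx\|\le\pi$ and the inverse Jacobians are smooth for $\|\bx\|<2\pi$.
With smooth coefficients, the assumptions therefore hold for all monomials as soon as $f$ is smooth away from the point $(g,t)=(e,0)$.
This is automatic when $H$ is invertible, after decreasing $T$.
Indeed, $f$ extended by zero to $t<0$ solves the FPE away from $(e,0)$, and distributional solutions of a nondegenerate parabolic equation with smooth coefficients are smooth \cite{hormander}.
On $SE(3)$ and $SO(3)\times\mathbb R^3$, the function $[\varphi]$ grows polynomially in the Euclidean component, so it suffices that the listed derivatives decay uniformly faster than every power.

\section{Conclusion}\label{sec:concl}

Once the center is treated as a free variable, the short-time propagation equations follow from two partial derivatives and the implicit function theorem.
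For admissible monomials, the argument covers all orders at once, constructs the mean, and does not use unimodularity.
The equations are exact with distributional derivatives.
Their Jacobian form can miss a cut-locus term, which is smaller than every power of $t$ under the assumptions of Proposition~\ref{prop:cut}.

On noncompact groups, we have assumed the decay of the solution and have not derived it from the drift.
We have also not treated distributions that are singular on the cut locus.
Neither question is addressed in \cite{yjc}, and both are natural subjects for further work.

\appendices
\section{Approximation in the Proof of Lemma \ref{lem:partial}}\label{app:approx}

Let $K_n$ be compact sets whose interiors increase to $G$, let $\eta\in C_c^\infty(G)$ be a probability density, and put
\begin{equation*}
\chi_n(k)\doteq\int_G\int_G\mathbf 1_{K_n}(akb)\,\eta(a)\eta(b)\,da\,db .
\end{equation*}
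Then $\chi_n\in C_c^\infty(G)$, $0\le\chi_n\le1$, and $\chi_n=1$ near any given compact set for large $n$.
A change of variables moves left derivatives of $\chi_n$ onto $\eta(a)da$ and right derivatives onto $\eta(b)db$, so each is bounded independently of $n$ and $k$.
Hence $|A((1-\chi_n)\varphi_1)|\le c(1+\|\bh^c\|)[\varphi_1]$ for a constant $c$, and (a) gives $\av{A(\chi_n\varphi_1)}\to\int_G(A\varphi_1)\rho\,dk$ uniformly in $(m,t)$.

Since $C_c^\infty(\Omega)$ is dense in $L^1(\Omega,w\,dk)$, there are $\psi_n\in C_c^\infty(\Omega)$ converging to $\varphi_2$ in that space.
By the definition of the adjoint, $\av{A\psi_n}=\int_\Omega\psi_nA^*\rho\,dk$, so (b) gives
\begin{equation*}
\Big|\av{A\psi_n}-\int_\Omega\varphi_2A^*\rho\,dk\Big|\le\int_\Omega|\psi_n-\varphi_2|\,w\,dk\to0 .
\end{equation*}
The functions $\varphi^{(n)}=\chi_n\varphi_1+\psi_n$ are as required.

\section{Proof of Proposition \ref{prop:cut}}\label{app:cut}

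Choose $\chi\in C_c^\infty(G\setminus C)$ equal to one near $K$.
Then $\varphi_1=\chi\varphi$ is smooth and compactly supported, so it satisfies (a), and $\varphi_2=(1-\chi)\varphi$ satisfies (b) by assumption.
The difference between \eqref{eq:pair} and the pointwise average is
\begin{equation}\label{eq:diff}
\int_{\Omega\setminus C}\big(\varphi_2A^*\rho-(A\varphi_2)\rho\big)\,dk .
\end{equation}
The integrand is bounded by a finite sum of terms $c[\varphi]|u|$, where $u$ is $\rho$, $h_i^c\rho$, or an iterated Lie derivative of one of them.

Fix $m$.
At $t=0$ all the mass is at $m^{-1}\in K$, so $\rho=0$ on $\Omega$.
The first identity in \eqref{eq:partial}, applied to functions in $C_c^\infty(\Omega)$, gives $\partial_t\rho=\cL^*\rho$ on $\Omega$.
By induction, all time derivatives of $\rho$, and hence of $u$, vanish on $\Omega$ at $t=0$.
Taylor's theorem gives $|u|\le t^nw/n!$, where $w$ is the assumed bound for $\partial_t^nu$.
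Thus \eqref{eq:diff} is $O(t^n)$, uniformly in $m$.

In particular, $\av{J_r^{-1}}=M+O(t^n)$ is invertible for small $t$.
Since $M^{-1}$ and $\bv$ are bounded on $[0,\tau]$, passing to pointwise averages changes the right-hand sides of \eqref{eq:mean} and of \eqref{eq:moment} for $\varphi=\bx\bx^T$ by $O(t^n)$.
By the computation in Corollary~\ref{cor:jac}, the resulting expressions are those in \eqref{eq:param}.

\end{document}
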